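# The Error Floor of Federated Learning over Wireless Networks: A Local Carathéodory Theorem for User Selection and Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes the training loss that federated learning (FL) can reach over a lossy uplink when the selected users and their resource blocks (RBs) stay fixed throughout training. The standard design for this problem minimizes an upper bound that grows with the amount of data left out. Here the loss itself is optimized. First, for every network and every profile of sample sizes, the worst-case optimal error floor is shown to be determined, up to absolute constants, by an explicit convex program. Second, the floor is shown to be local. If the users' losses differ in only $d$ dimensions, it is governed by the users that are confined to a set of about $d$ RBs, however large the network is. The size of this set is determined up to a constant factor when RBs are ordered by interference or when each user has a bounded number of usable RBs, and up to a factor $O(\log d)$ in general. The main tool is a new Carathéodory theorem under matching constraints. The floor is attained with the usual aggregation rule, by using on-off power control to set the weight of each user. Always transmitting at full power can leave a constant floor on data for which the optimal floor is zero.

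## I. Introduction

In wireless FL, a base station (BS) trains a model on data that remain on the users' devices. The uplink has few RBs, distant users can meet their delay and energy requirements on only some of them, and packets are lost. The BS must therefore decide who takes part, on which RB, and at what power.

Chen *et al.* [1] posed this as one problem: choose a fixed user selection, RB allocation and power allocation that minimize the training loss. They replaced the loss by an upper bound and minimized the bound. This leaves open how small the loss itself can be made, and which feature of the network limits it.

### A. Related Works

The bound in [1] grows with the expected fraction of data missing from a round. It is minimized by using the largest feasible powers and the Hungarian algorithm. When users greatly outnumber RBs, that fraction stays close to one for every design.

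The works in [2]–[4] draw new users in every round and control the sampling variance, and the work in [5] trades variance against bias. Choosing users to match the global gradient was studied in [6], where the resulting problem is shown to be NP-hard, and in [7]. The authors in [8] studied training on a fixed subset of the data. They showed that Carathéodory's theorem gives exact recovery for strictly convex losses, but they allow every subset of a given size. None of these works characterizes the best fixed design for a given network.

The problem is also geometric, since the mean gradient must be approximated by a set of users that can be matched to RBs. Maurey's lemma [9] and its colorful versions [10] give dimension-free bounds, and the Shapley–Folkman–Starr theorem [11] exploits low dimension. The colorful Carathéodory theorem [12] and its matroid extension [13] give exact representations, but under covering hypotheses that FL data need not satisfy. Section V gives a network with $R$ RBs on which the methods of [9] and [11] give squared errors of order $1/R$ and $d/R^2$, while the true order is $d^3/R^4$.

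### B. Contributions

Our main contribution is a two-sided characterization of the optimal error floor for every network. Specifically:

- We show that the worst-case floor is $\Theta(\zeta^2\Psi/\mu)$. Here $\zeta$ measures gradient heterogeneity, $\mu$ is the strong convexity parameter, and $\Psi$ is the value of a convex program on the network. The constants are absolute, and the upper bound is achieved without seeing the losses.
- We show that, with $d$-dimensional heterogeneity, $\Psi$ is replaced by its largest value on a bottleneck of about $d$ RBs.
- We prove a local Carathéodory theorem. Outside one small set of RBs, a single user per RB suffices to reproduce the global loss exactly, while the users confined to that set keep at most twice their original weights.
- We show that on-off power control realizes every weighting of the selected users, even under correlated packet errors.

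Our model differs from [1] in three ways. Each local loss is strongly convex, as with ridge regularization, and heterogeneity is measured by gradient differences. The learning rate may decrease. Finally, a selected user may stay silent in some rounds. The lower bounds also apply to the constant learning rate and fixed powers of [1].

Section II gives the model. Section III analyzes the error floor, and Section IV develops the designs that achieve it. Section V works out examples, and Section VI concludes.

## II. System Model and Problem Formulation

A BS serves a set $\mathcal U$ of $U$ users over $R$ uplink RBs.

### A. Machine Learning Model

User $i$ has $K_i\ge1$ samples, data share $w_i=K_i/\sum_jK_j$, and average loss $F_i(g)$ at the model $g$. For a probability vector $\pi$ on $\mathcal U$, let $F_\pi=\sum_i\pi_iF_i$ and let $g_\pi$ be its minimizer. The training loss is $F=F_w$, and $g^*=g_w$. Define

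$$H_i(g)=F_i(g)-F(g)-F_i(g^*)+F(g^*),\qquad\text{so that}\quad \sum_iw_iH_i=0. \tag{1}$$

We make three assumptions.

- Each $F_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
- $\|\nabla H_i\|\le\zeta$ on the convex hull of the points $g_\pi$. This hull is compact, so a finite $\zeta$ always exists.
- The functions $H_i$ span a space of dimension at most $d$, where $d\ge1$.

We write $d=\infty$ when the last assumption is dropped. If the local losses are mixtures of $J$ common class losses, as under pure label skew, we can take $d=J-1$.

Since $\nabla F_\pi(g_\pi)=0$, every $\pi$ satisfies $\|\nabla F(g_\pi)\|\le\zeta$. Hence

$$\|\nabla F_i(g_\pi)\|\le2\zeta,\qquad \|g_\pi-g^*\|\le\frac{\zeta}{\mu},\qquad F(g_\pi)-F(g^*)\le\frac{\zeta^2}{2\mu}. \tag{2}$$

### B. Transmission Model

Let $\Gamma_i$ be the set of RBs on which some admissible power lets user $i$ meet its delay and energy requirements with a packet error rate below one. These sets are arbitrary, except that at least one is nonempty. A set of users is *schedulable* if its members $i$ can be given distinct RBs from their sets $\Gamma_i$.

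The network is *nested* if the sets $\Gamma_i$ form a chain under inclusion. The channel model of [1] is nested, because its RBs differ only in their interference levels.

For a set $T$ of RBs, the users *confined* to $T$ are

$$A(T)=\{i:\Gamma_i\subseteq T\}.$$

A *fractional allocation* is an array $y_{in}\ge0$, $n\in\Gamma_i$, whose sum at each user and at each RB is at most one. Let $\mathcal X$ be the set of the resulting vectors $x_i=\sum_ny_{in}$. Fractional allocations are exactly the mixtures of matchings, so $\mathcal X$ is the convex hull of the indicators of schedulable sets.

### C. Packet Errors and Aggregation

In each round, a selected user $i$ transmits at a feasible power with probability $p_i$, independently of everything else. We call $p_i$ its *duty cycle*. A transmitted packet is lost with probability $q_i<1$. Channel errors are i.i.d. across rounds and may be correlated across users.

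Let $C_{i,t}$ indicate that the local model of user $i$ arrives in round $t$. Each user takes one gradient step, and the BS averages the received models by sample size, as in [1]. Thus

$$g_{t+1}=g_t-\lambda_t\frac{\sum_iK_iC_{i,t}\nabla F_i(g_t)}{\sum_iK_iC_{i,t}}, \tag{3}$$

with $0/0=0$. The learning rates satisfy $0<\lambda_t\le1/L$, $\lambda_t\to0$ and $\sum_t\lambda_t=\infty$.

### D. Problem Formulation

A *design* consists of a matching of users to RBs, feasible powers, and duty cycles that are not all zero. It is fixed during training and may depend on all of the losses. The optimal error floor is

$$\mathcal E=\min_{\text{designs}}\ \lim_{t\to\infty}\mathbb E\,F(g_t)-F(g^*). \tag{4}$$

Fix the network, the sample sizes, and $L\ge\mu>0$, $\zeta>0$. Let $\mathcal E_d$ be the supremum of $\mathcal E$ over all losses that satisfy our assumptions, with any number of model parameters. Our goal is to determine $\mathcal E_d$.

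## III. Analysis of the FL Error Floor

We first identify the limit in (4). For a given design, let

$$m_i=\mathbb E\left[\frac{K_iC_{i,t}}{\sum_jK_jC_{j,t}}\right],\qquad \gamma=\sum_im_i,\qquad \pi_i=\frac{m_i}{\gamma}. \tag{5}$$

We call $\pi$ the vector of *effective weights*.

**Lemma 1.** *Under (3), $\mathbb E\,F(g_t)\to F(g_\pi)$.*

*Proof.* The aggregated gradient has conditional mean $\gamma\nabla F_\pi(g_t)$. By (2), its norm is at most $2\zeta+L\|g_t-g_\pi\|$. So $e_t=\mathbb E\|g_t-g_\pi\|^2$ satisfies

$$e_{t+1}\le(1-2\gamma\mu\lambda_t+2L^2\lambda_t^2)e_t+8\zeta^2\lambda_t^2 .$$

The conditions on $\lambda_t$ give $e_t\to0$, and the claim follows from the smoothness of $F$. ∎

Proposition 2 below shows that every $\pi$ with schedulable support arises from some design. Therefore

$$\mathcal E=\min\{F(g_\pi)-F(g^*):\ \operatorname{supp}\pi\text{ is schedulable}\}. \tag{6}$$

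For a nonnegative vector $w$, define

$$\Psi(w)=\min_{x\in\mathcal X,\ 0\le u\le w}\ \Big(\sum_i(w_i-u_i)\Big)^2+\sum_i\Big(\frac{u_i^2}{x_i}-2u_iw_i+w_i^2\Big), \tag{7}$$

where $x_i=0$ forces $u_i=0$. This is a second-order cone program. It describes selecting user $i$ with probability $x_i$ and then giving it weight $u_i/x_i$. The first term is the squared total bias of these weights, and the second is their mean squared error.

**Theorem 1.** *For every network and all sample sizes,*

$$\frac{\zeta^2}{6\mu}\Psi(w)\ \le\ \mathcal E_\infty\ \le\ \frac{12\zeta^2}{\mu}\Psi(w). \tag{8}$$

*The upper bound is achieved in expectation by a random design that does not depend on the losses.*

*Proof.* See Appendix A. ∎

Theorem 1 shows that, in the worst case, knowing all of the data is worth at most a constant factor. The bounds do not involve $L$ or the packet error rates of the feasible links.

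The quantity $\Psi$ has a simple meaning when the users are small. Add a fictitious RB $0$ that every user can access. Split each $w_i$ among $\Gamma_i\cup\{0\}$, and let $\ell_n$ be the total load of RB $n$. Let $\Lambda(w)$ be the minimum of $\sum_{n=0}^R\ell_n^2$ over all splittings.

**Proposition 1.** $|\Psi(w)-\Lambda(w)|\le\sum_iw_i^2$.

*Proof.* Let $(x,u)$ be optimal in (7), with fractional allocation $y$. Send $w_i-u_i$ to RB $0$ and $u_iy_{in}/x_i$ to RB $n$. For $n\ge1$, the Cauchy–Schwarz inequality gives $\ell_n^2\le\sum_iy_{in}u_i^2/x_i^2$. Summing over $n$ and using $u\le w$ gives $\Lambda\le\Psi+\sum_iw_i^2$.

Conversely, take an optimal splitting $(\ell_{in})$. Set $u_i=w_i-\ell_{i0}$, and $y_{in}=\ell_{in}/\ell_n$ for $n\ge1$. Then $u_i^2\le x_i\sum_{n\ge1}\ell_{in}\ell_n$. If $x_i>1$, scale that user's entries of $y$ so that $x_i=1$, which makes its summand in (7) equal to $(w_i-u_i)^2$. In both cases the summand is at most $\sum_{n\ge1}\ell_{in}\ell_n+w_i^2$. Hence $\Psi\le\Lambda+\sum_iw_i^2$. ∎

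For finite $d$, knowledge of the data can help much more. Let $w^T$ agree with $w$ on $A(T)$ and vanish elsewhere, and define

$$\Psi_r=\max_{|T|\le r}\Psi(w^T). \tag{9}$$

The following is our main result.

**Theorem 2.** *For every network, all sample sizes, and every integer $d\ge1$,*

$$\frac{\zeta^2}{12\mu}\Psi_{d/75}\ \le\ \mathcal E_d\ \le\ \frac{48\zeta^2}{\mu}\Psi_r, \tag{10}$$

*where we may take*

- *(a) $r=d$ if the network is nested;*
- *(b) $r=c_0k(d+1)$ if each user has either at most $k$ or more than $d$ feasible RBs, where $k\ge1$ and $c_0$ is an absolute constant;*
- *(c) $r=256(d+1)\ln(2d+2)$ for every network.*

*Proof.* See Appendix B. ∎

Thus an overloaded network need not have an error floor. What matters is the overload among users confined to a small set of RBs. In a nested network, the upper bound involves only the users with at most $d$ feasible RBs.

*Remark 1.* The lower bounds use losses $\frac\mu2\|g-g_i^*\|^2$, and they hold for every nonnegative combination of the selected local optima $g_i^*$. Starting from $g_0=0$, they therefore hold in every round of (3), including with the constant learning rate $1/L$ of [1].

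*Remark 2.* Suppose only that the vectors $\nabla F_i(g^*)$ span at most $d$ dimensions, which is automatic for a model with $d$ parameters. Then the upper bound in (10) holds with an extra factor $L/\mu$. To see this, apply Theorem 2 to the losses $\langle\nabla F_i(g^*),g\rangle+\frac\mu2\|g\|^2$, whose excess loss under $\pi$ is $\|\nabla F_\pi(g^*)\|^2/(2\mu)$. Then use $F(g_\pi)-F(g^*)\le L\|\nabla F_\pi(g^*)\|^2/(2\mu^2)$.

## IV. Optimization of FL Training Loss

We first find duty cycles for a given selection and weighting. We then choose the selection and the RB allocation.

### A. Power Control

**Proposition 2.** *Every probability vector $\pi$ with schedulable support is the vector of effective weights of some design.*

*Proof.* Match the support of $\pi$ to RBs and fix feasible powers. Write $m_i=p_i(1-q_i)\theta_i(p)$, where $\theta_i(p)$ is the conditional mean of $K_i/\sum_jK_jC_{j,t}$ given that user $i$ transmits successfully.

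This ratio lies in $[0,1]$ and equals one when no other user transmits. Hence $1-\|p\|_1\le\theta_i(p)\le1$. Coupling the transmission decisions also gives $|\theta_i(p)-\theta_i(p')|\le\|p-p'\|_1$.

Let $\gamma=\big(8\sum_i\pi_i/(1-q_i)\big)^{-1}$ and consider the iteration

$$p_i\leftarrow\frac{\gamma\pi_i}{(1-q_i)\theta_i(p)}. \tag{11}$$

On the set $\{p\ge0:\|p\|_1\le1/2\}$ we have $\theta_i\ge1/2$. So (11) maps this set into itself and contracts the $\ell_1$ distance by a factor $1/2$. Its fixed point satisfies $m=\gamma\pi$. ∎

The BS therefore does not need to change its aggregation rule. Silent rounds can slow convergence, and we do not optimize that cost here.

### B. User Selection and Resource Block Allocation

The design of Theorem 1 rounds a solution of (7) to a random matching. The next lemma provides the rounding. Its proof uses the classical path switching for monomer–dimer measures, cf. [14], to obtain a stochastic covering property in the sense of [15].

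**Lemma 2.** *For each $x\in\mathcal X$ there is a random schedulable set, with indicators $X_i$ and $\mathbb EX_i=x_i$, that has the following property. Let $\omega_i\ge0$ and $\rho_i=\omega_iX_i$, and let the functions $f_i$ be $1$-Lipschitz in the $\ell_1$ norm. Then*

$$\sum_i\big|\operatorname{Cov}(\rho_i,f_i(\rho))\big|\le2\sum_i\omega_i^2x_i(1-x_i). \tag{12}$$

*Proof.* Let $y$ be a fractional allocation for $x$. Among the distributions on matchings with edge marginals $y$, let $P$ have maximum entropy. For matchings $M,M'$ and a component $Q$ of $M\triangle M'$, we have

$$P(M)P(M')=P(M\triangle Q)P(M'\triangle Q).$$

Otherwise, moving a little mass from the pair with the larger product to the other pair would keep the marginals and increase the entropy.

Fix $i$ with $0<x_i<1$. Independently draw $M$ conditioned on covering $i$ and $M'$ conditioned on not covering $i$. Let $Q$ be the path of $M\triangle M'$ that starts at $i$. The involution $(M,M')\mapsto(M'\triangle Q,M\triangle Q)$ preserves probabilities, so $M\triangle Q$ has the law of $M'$.

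Passing from $M$ to $M\triangle Q$ removes user $i$ and adds at most one other user. Let $\alpha_{ij}$ be the probability that it adds $j$. Then $x_i(1-x_i)\alpha_{ij}=-\operatorname{Cov}(X_i,X_j)$, which is symmetric in $i$ and $j$, and $\sum_j\alpha_{ij}\le1$. The left side of (12) is at most

$$\sum_i\omega_ix_i(1-x_i)\Big(\omega_i+\sum_{j\ne i}\alpha_{ij}\omega_j\Big).$$

Now use $\omega_i\omega_j\le(\omega_i^2+\omega_j^2)/2$ and the symmetry. ∎

For Theorem 2, we first remove all competition for RBs outside a small set, without changing the global loss. The following local Carathéodory theorem does this.

**Theorem 3.** *Give each user a nonzero vector $v_i\in\mathbb R^D$. There are a set $T$ of RBs and coefficients $c_i\ge0$ such that*

1. *$\sum_ic_iv_i=\sum_iv_i$;*
2. *$c_i\le2$ for $i\in A(T)$;*
3. *the users $i\notin A(T)$ with $c_i>0$ can be matched to RBs outside $T$;*
4. *$|T|\le256D\ln(2D)$.*

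*If $|\Gamma_i|\le k$ for all $i$, the last bound can be replaced by $|T|\le c_0kD$.*

*Proof.* See Appendix C. ∎

Carathéodory's theorem alone gives $D$ users, but they may compete for the same RBs and carry arbitrarily inflated weights. In Theorem 3, all competition is confined to $T$, and no weight there more than doubles.

### C. Implementation and Complexity

The design of Theorem 1 is as follows.

**Algorithm 1.**

1. Solve (7) for $(x,u)$ and a fractional allocation $y$.
2. Draw one matching from the distribution of Lemma 2.
3. Give the matched users weights $\pi_i\propto u_i/x_i$. If these weights have zero sum, select any one feasible user.
4. Compute the duty cycles by (11) and run (3).

Step 2 is efficient. Shifting $y$ around even cycles makes its support a forest without changing $x$. Process each tree from the root. A vertex whose parent edge $e$ was not chosen picks at most one child edge, taking $e'$ with probability $y_{e'}/(1-y_e)$, where $y_e=0$ at a root. This law has maximum entropy by the chain rule, since conditioning cannot increase entropy.

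The design of Theorem 2 also needs the coordinates of the functions $H_i$, which under pure label skew are given by the label histograms. Case (a) adds one linear program. Case (c) further adds a change of basis, a minimum cut, and a sampling step that succeeds with constant probability and is checked by a linear program. For case (b), we claim only existence.

## V. Examples and Analysis

The following examples are evaluated analytically. We use one consequence of Proposition 1. Suppose that a data fraction $W$ is held by at least $2(r+1)$ equal users, is confined to $r$ RBs, and can be spread evenly over them. Then the corresponding value of $\Psi$ lies between $\frac{W^2}{2(r+1)}$ and $\frac{3W^2}{2(r+1)}$.

### A. Nested Networks

Suppose that $U\ge2(R+1)$ equal users can each use every RB. Then $\mathcal E_d=\Theta(\zeta^2/(\mu R))$ for $d\ge75R$, and $\mathcal E_d=0$ for $d<R$. These are the regimes of Maurey and Carathéodory. In contrast, the fraction of data missing from a round is always at least $1-R/U$.

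Now suppose that a data fraction $W$ is held by at least $2(r+1)$ equal cell-edge users, who can use only the same $r$ RBs. All other users can use every RB. For $75r\le d<R$,

$$\mathcal E_d=\Theta\Big(\frac{\zeta^2W^2}{\mu r}\Big).$$

Adding RBs that the cell-edge users cannot use does not change the order of the floor.

### B. Two Feasible RBs per User

Suppose that each pair of RBs is the feasible set of the same number of equal users, this number being at least six. A set of $r\ge2$ RBs confines the data fraction $\binom r2/\binom R2$. Hence $\Psi_r=\Theta(r^3/R^4)$ for $2\le r\le R$. For $d\ge150$, Theorem 2(b) gives

$$\mathcal E_d=\Theta\Big(\frac{\zeta^2}{\mu}\cdot\frac{\min(d,R)^3}{R^4}\Big).$$

For fixed $d$, the optimal floor thus decays as the fourth power of the number of RBs. Theorem 1 alone would give order $1/R$, and the Shapley–Folkman–Starr theorem applied to the balanced loads would give order $d/R^2$.

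### C. The Cost of Full Power

Let every user be able to use each of $R\ge2$ RBs, with packet error rate at most $0.1$ at full power. User $1$ has $U-1\ge5R$ samples and loss $\frac\mu2(g-\zeta/\mu)^2$. Each other user has one sample and loss $\frac\mu2(g+\zeta/\mu)^2$. Here $g^*=0$ and $d=1$, so $\mathcal E=0$.

If user $1$ is not selected, the floor is $\zeta^2/(2\mu)$. If it is selected and always transmits at full power, then $\pi_1\ge m_1\ge0.9\cdot\frac56=\frac34$, and the floor is at least $\zeta^2/(8\mu)$. The full-power rule is optimal for the bound in [1]. For the actual loss, it leaves a constant floor here, however large $R$ is.

## VI. Conclusion

We have characterized the worst-case error floor of fixed user selection, RB allocation and power control in wireless FL. It is given by a convex program, evaluated on the worst bottleneck whose size is comparable to the dimension of the heterogeneity. We have not optimized the constants, and we do not know whether the logarithm in Theorem 2(c) is necessary.

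## Appendix

### A. Proof of Theorem 1

**Upper bound.** This part allows zero entries in the probability vector $w$, which is needed in Appendix B. The argument adapts algorithmic stability [16] to the dependent selection of Lemma 2.

Let $(x,u)$ solve (7), and put $\omega_i=u_i/x_i$, with $\omega_i=0$ if $x_i=0$. Define

$$\beta=\sum_i(w_i-u_i),\qquad V=\sum_i\omega_i^2x_i(1-x_i).$$

Then $\Psi=\beta^2+V+\sum_i(w_i-u_i)^2\ge\beta^2+V$.

For a nonzero vector $\rho\ge0$, let $|\rho|=\sum_i\rho_i$, and let $g_\rho$ minimize $\sum_i\rho_iF_i$. Put $f_i(\rho)=|\rho|H_i(g_\rho)$ and $f_i(0)=0$. For nonzero $\rho$ and $\rho'$, strong convexity and (2) give

$$\mu|\rho|\,\|g_\rho-g_{\rho'}\|\le\Big\|\sum_i(\rho_i-\rho_i')\nabla F_i(g_{\rho'})\Big\|\le2\zeta\|\rho-\rho'\|_1 .$$

Also $|H_i(g_\rho)|\le\zeta\|g_\rho-g^*\|\le\zeta^2/\mu$. It follows that each $f_i$ is $(3\zeta^2/\mu)$-Lipschitz in the $\ell_1$ norm.

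Now draw $\rho$ as in Lemma 2, so that $\mathbb E\rho=u$. Let $\Delta$ be the floor of Algorithm 1, and let $\delta$ be the distance of its limiting model from $g^*$. If $\rho\ne0$ and $\pi=\rho/|\rho|$, then $F_\pi(g^*)\ge F_\pi(g_\rho)+\frac\mu2\delta^2$. By (1), this gives

$$|\rho|^2\Big(\Delta+\frac\mu2\delta^2\Big)\le-\sum_i\rho_if_i(\rho),$$

which also holds when $\rho=0$. Take expectations, and use (12) and $\sum_iw_if_i=0$:

$$\mathbb E\Big[|\rho|^2\Big(\Delta+\frac\mu2\delta^2\Big)\Big]\le\frac{6\zeta^2V}{\mu}+\sum_i(w_i-u_i)\mathbb Ef_i\le\frac{6\zeta^2V}{\mu}+\beta\zeta\,\mathbb E\big[|\rho|\delta\big].$$

Completing the square yields

$$\mathbb E\big[|\rho|^2\Delta\big]\le\frac{\zeta^2}{\mu}\Big(6V+\frac{\beta^2}{2}\Big)\le\frac{6\zeta^2\Psi}{\mu}.$$

Applying (12) to the function $|\rho|$ gives $\mathbb E(1-|\rho|)^2\le\beta^2+2V$. So (2) implies $\mathbb E[(1-|\rho|)^2\Delta]\le\zeta^2\Psi/\mu$. By Minkowski's inequality,

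$$\mathbb E\Delta\le(\sqrt6+1)^2\frac{\zeta^2\Psi}{\mu}\le\frac{12\zeta^2\Psi}{\mu}.$$

**A dual certificate.** Fix a set $A$ of users. All sums in this paragraph run over $A$. Consider

$$\mathcal L=2\sum_ia_i(w_i-u_i)-\beta^2+\sum_i\Big(\frac{u_i^2}{x_i}-2u_iw_i+w_i^2\Big).$$

It is continuous and convex in $(x,u)$ for $x\in\mathcal X$, $0\le u\le2x$. It is concave in $(a,\beta)$ for $0\le a_i\le\beta\le1$. Let $(x,u;a,\beta)$ be a saddle point, with value $\psi$.

Minimizing over $u$ gives $u_i=x_i(w_i+a_i)$. If $u_i>w_i$, maximizing over $a_i$ would force $a_i=0$, a contradiction. Hence $u\le w$, and maximizing over $(a,\beta)$ gives

$$\beta=\sum_i(w_i-u_i),\qquad\sum_ia_i(w_i-u_i)=\beta^2 .$$

So $\psi$ is the objective of (7) at a feasible point for the restriction of $w$ to $A$. In particular, $\psi\ge\Psi(w\mathbf 1_A)$. Substituting for $u_i$ gives $\psi=\sum_ia_iw_i+\sum_iw_i(w_i-u_i)$. Therefore

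$$\beta^2\le\psi,\qquad\sum_ia_iw_i\le\psi, \tag{13}$$

and $\beta>0$ whenever $\psi>0$.

For a schedulable $S\subseteq A$, evaluate $\mathcal L$ at $x'=\mathbf 1_S$ and $u'_i=x_i'(w_i+a_i)$. The saddle property gives

$$\sum_i(w_i^2+2a_iw_i)-\beta^2-\sum_{i\in S}(w_i+a_i)^2\ \ge\ \psi. \tag{14}$$

**Lower bound.** Take $A=\mathcal U$ and assume $\psi>0$. Let $z_i=(\mathbf e_i,a_i/\beta)$, where the $\mathbf e_i$ are orthonormal. The orthogonal components play the role of the independent values in the Godambe–Joshi sampling bound [17]. Set

$$F_i(g)=\frac\mu2\Big\|g-\frac{\zeta z_i}{\sqrt3\,\mu}\Big\|^2. \tag{15}$$

Since $\|z_i-z_j\|^2\le3$, these losses satisfy our assumptions. Moreover,

$$F(g_\pi)-F(g^*)=\frac{\zeta^2}{6\mu}\Big\|\sum_i(w_i-\pi_i)z_i\Big\|^2. \tag{16}$$

Using $s^2/\beta^2\ge2s-\beta^2$, the squared norm in (16) is at least

$$\sum_i(w_i-\pi_i)^2+2\sum_ia_i(w_i-\pi_i)-\beta^2 .$$

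The minimum of this expression over real vectors $\pi$ supported on $S$ is the left side of (14). This completes the proof. ∎

### B. Proof of Theorem 2

**Lower bound.** Fix $T$ with $r=|T|\le d/75$, and let $A=A(T)$. We use the losses (15), with $z_i=0$ outside $A$. For a set $G$ of users, write $w(G)=\sum_{i\in G}w_i$, and similarly $\pi(G)$.

If $r=0$, no user of $A$ can be selected. Take the scalar $z_i=\sqrt3$ on $A$. The squared norm in (16) is then $3w(A)^2\ge\Psi(w^T)$.

Now let $r\ge1$. Take the certificate of Appendix A for $A$, and assume $\psi>0$. We reduce its dimension by letting users share coordinates.

Call $i\in A$ *light* if $x_i\le1/2$. Since $\sum_{i\in A}x_i\le r$, at most $2r-1$ users of $A$ are not light. Each of these forms its own group. The summand in (7) of a light user is at least $u_i^2/(2x_i)$. By the Cauchy–Schwarz inequality, the light users therefore have total weight at most

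$$\beta+\sqrt{2r\psi}\le\tfrac52\sqrt{r\psi}.$$

Scan the light users in increasing order of $a_i$. Add the next user to the current group if the enlarged group $G$ satisfies

$$w(G)\le\gamma_1:=\frac18\sqrt{\frac\psi r},\qquad\sum_{i\in G}a_iw_i\le\gamma_2:=\frac{\psi}{16r}. \tag{17}$$

Otherwise, start a new group. Every group is then a singleton or satisfies (17), and the union of two consecutive groups violates (17). By the weight bound and (13), there are at most $20r+16r$ disjoint consecutive pairs. The total number of groups is thus at most $(72r+1)+(2r-1)=74r$.

For $i\in G$, let $z_i=(\mathbf e_G,a_i/\beta)$. These vectors have dimension at most $74r+1\le d$, so the losses are admissible. For $\pi$ with schedulable support, the squared norm in (16) is at least

$$\sum_GB_G+2\sum_{i\in A}a_iw_i-\beta^2,\qquad B_G=(w(G)-\pi(G))^2-2\sum_{i\in G}a_i\pi_i. \tag{18}$$

If $G$ has no selected user, then $B_G\ge\sum_{i\in G}w_i^2$. Otherwise, let $j$ be its selected user with the largest $a_j$. Minimizing over $\pi(G)$ gives

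$$B_G\ge-2a_jw(G)-a_j^2=\sum_{i\in G}w_i^2-(w_j+a_j)^2-\eta_G,$$

where $\eta_G=\sum_{i\in G\setminus\{j\}}w_i^2+2a_j(w(G)-w_j)$. For a singleton, $\eta_G=0$. For any other group,

$$\eta_G\le\gamma_1^2+2\gamma_2+2\gamma_1\Big(\max_{i\in G}a_i-\min_{i\in G}a_i\Big).$$

At most $r$ groups contain a selected user. Since the light users were sorted, the ranges of $a_i$ over the groups sum to at most $\beta$. Hence

$$\sum_G\eta_G\le r\gamma_1^2+2r\gamma_2+2\gamma_1\beta\le\Big(\frac1{64}+\frac18+\frac14\Big)\psi<\frac\psi2 .$$

The users $j$ form a schedulable set. By (14), the expression (18) is therefore at least $\psi/2\ge\Psi(w^T)/2$. The lower bound follows from (16).

**Upper bound.** Let $h_i\in\mathbb R^d$ be the coordinates of $H_i$. Let $\mathcal U_0$ be the set of users with at most $d$ feasible RBs.

In cases (b) and (c), apply Theorem 3 to the users of $\mathcal U_0$, with $v_i=w_i(h_i,1)$ and $D=d+1$. In case (a), take $T=\bigcup_{i\in\mathcal U_0}\Gamma_i$ and $c_i=1$. In every case, properties 1–3 of Theorem 3 hold on $\mathcal U_0$, and $|T|\le r$.

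Set $w_i'=c_iw_i$ on $\mathcal U_0$ and $w_i'=w_i$ elsewhere. Then $w'$ is a probability vector and $\sum_iw_i'H_i=0$. So $F_{w'}$ and $F$ differ by a constant.

Form an auxiliary network in which each user outside $\mathcal U_0$ has a new private RB in place of its original set. Let $(x,u)$ solve (7) for $w^T$ in the original network. We build a feasible point for $w'$ in the auxiliary network:

- Give the users of $A(T)\cap\mathcal U_0$ the pair $(x_i,c_iu_i)$.
- Give every other user with $w_i'>0$ the pair $(1,w_i')$.
- Give the remaining users $(0,0)$.

The first group uses only RBs in $T$, and the second is matched outside $T$. Only the first group contributes to (7), and it has $c_i\le2$. The objective is thus at most $4\Psi(w^T)$.

By the upper bound of Appendix A, some $\pi$ satisfies

$$F(g_\pi)-F(g^*)\le\frac{48\zeta^2}{\mu}\Psi(w^T),$$

and $\operatorname{supp}\pi\cap\mathcal U_0$ is schedulable in the original network.

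By Carathéodory's theorem, there is a probability vector $\pi'$ on at most $d+1$ users of $\operatorname{supp}\pi$ with $\sum_i\pi_i'h_i=\sum_i\pi_ih_i$. Then $g_{\pi'}=g_\pi$. To schedule $\pi'$ in the original network, first match its users in $\mathcal U_0$. Each of its other users has at least $d+1$ feasible RBs and can be matched greedily. By (6), this completes the proof. ∎

### C. Proof of Theorem 3

After passing to their span, we may assume that the $v_i$ span $\mathbb R^D$. Put

$$b=\sum_iv_i,\qquad N(z)=\sum_i|\langle z,v_i\rangle| .$$

Suppose that coefficients $\bar c_i\ge0$ satisfy

$$2\sum_i\bar c_i\langle z,v_i\rangle_+\ \ge\ \langle z,b\rangle\qquad\text{for all }z. \tag{19}$$

The left side is the support function of the Minkowski sum of the segments $[0,2\bar c_iv_i]$. Hence $b=\sum_ic_iv_i$ for some $0\le c_i\le2\bar c_i$. It therefore suffices to obtain (19) with $\bar c_i=1$ on $A(T)$ and with the rest of the support matched outside $T$.

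**1) Bounded number of feasible RBs.** We process the RBs one at a time while tracking an integral potential. The approach is in the spirit of the barrier method of [18] and the volume method of [19].

We use the following form of Borell's lemma [20]. There is an absolute constant $\kappa\ge1$ such that, for every log-concave probability measure $\nu$ and every seminorm $f$ with mean $\bar f>0$, we have $\int e^{f/(\kappa\bar f)}d\nu\le2$. Comparing power series gives

$$\int(e^f-1-f)\,d\nu\le\kappa^2\bar f^2\qquad\text{whenever }\kappa\bar f\le1. \tag{20}$$

We maintain coefficients $\bar c_i\ge0$ and widths $s_i\in[1/2,1]$, and define

$$\varphi(z)=\sum_i\bar c_i\big(\langle z,v_i\rangle+s_i|\langle z,v_i\rangle|\big)-\langle z,b\rangle,\qquad Z=\int e^{-\varphi(z)}dz .$$

Initially every user is *active*, with $\bar c_i=1$ and $s_i=1/2$. Thus $\varphi=N/2$, and the initial potential is $Z_0=2^D\int e^{-N}dz<\infty$.

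To process RB $n$, let $I$ be the set of active users with $n\in\Gamma_i$. If $I$ is empty, do nothing. Otherwise, let $\nu$ be the log-concave measure with density $e^{-\varphi}/Z$, and set

$$\sigma_i=\int|\langle z,v_i\rangle|\,d\nu,\qquad\sigma=\sum_{i\in I}\sigma_i,\qquad\sigma_0=\frac1{64\kappa^2}.$$

- If $\sigma\le\sigma_0$, choose $j\in I$ with probability $\sigma_j/\sigma$ and match it to RB $n$. Set $\bar c_j=\sigma/\sigma_j$ and $s_j=1$, and set $\bar c_i=0$ for the other users of $I$. All users of $I$ become inactive.
- If $\sigma>\sigma_0$, put $n$ in $T$ and increase $s_i$ by $1/(4k)$ for each $i\in I$.

Active users always have $\bar c_i=1$ and $s_i\le3/4$. Each $\bar c_i$ is a martingale. The users still active at the end are exactly those of $A(T)$, and every other user with $\bar c_i>0$ has its own RB outside $T$.

Let $\delta$ be the change in $\varphi$ in one step, and let $Z'$ be the new potential. Then $Z'/Z=\int e^{-\delta}d\nu$.

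In the first case, $|\delta|$ is at most the seminorm

$$f(z)=2\bar c_j|\langle z,v_j\rangle|+2\sum_{i\in I}|\langle z,v_i\rangle| ,$$

whose mean is $4\sigma$. By (20),

$$Z'/Z\le1-\int\delta\,d\nu+16\kappa^2\sigma^2<\infty .$$

When we average over $j$, the linear terms of $\delta$ cancel, and

$$\mathbb E_j\,\delta(z)=\sum_{i\in I}(1-s_i)|\langle z,v_i\rangle|\ge\frac14\sum_{i\in I}|\langle z,v_i\rangle| ,$$

where the $s_i$ are the widths before the step. Hence $\mathbb E_j\ln(Z'/Z)\le-\sigma/4+16\kappa^2\sigma^2\le0$.

In the second case, $\delta$ is a seminorm with mean $\sigma/(4k)$. It dominates the seminorm $\sigma_0\delta/\sigma$, whose mean is $\eta=\sigma_0/(4k)$. By (20),

$$Z'/Z\le1-\eta+\kappa^2\eta^2\le1-\eta/2 .$$

So $Z$ is always finite, and its final value satisfies

$$\mathbb E\ln Z\le\ln Z_0-\frac{\sigma_0}{8k}\mathbb E|T| . \tag{21}$$

For a lower bound on $Z$, average the integrand at $z$ and $-z$. Since $\cosh\ge1$ and $s_i\le1$,

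$$Z\ge\int\exp\Big(-\sum_i\bar c_i|\langle z,v_i\rangle|\Big)dz .$$

By Hölder's inequality, the logarithm of the right side is convex in $\bar c$. Since $\mathbb E\bar c_i=1$, Jensen's inequality gives

$$\mathbb E\ln Z\ge\ln\int e^{-N}dz=\ln Z_0-D\ln2 . \tag{22}$$

By (21) and (22), some outcome has $|T|\le c_0kD$, where $c_0=512\kappa^2\ln2$.

Finally, $\varphi$ is continuous and positively homogeneous. If it were negative anywhere, it would be negative on an open cone, and $Z$ would be infinite. So $\varphi\ge0$, which implies (19) because $s_i\le1$.

**2) Arbitrary networks.** We combine Hall's theorem with the Lewis-weight sampling argument of Talagrand [21].

Lewis's theorem [22] states that, after an invertible linear change of coordinates, the quantities $\tau_i=\|v_i\|$ and $\hat v_i=v_i/\tau_i$ satisfy

$$\sum_i\tau_i\hat v_i\hat v_i^{\mathsf T}=\mathbf I . \tag{23}$$

In particular, $\sum_i\tau_i=D$. Also $\|z\|^2=\sum_i\tau_i\langle z,\hat v_i\rangle^2\le\|z\|N(z)$, so $\|z\|\le N(z)$.

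Put $\epsilon=1/(256\ln(2D))$, and choose $T$ to maximize

$$\sum_{i\in A(T)}\tau_i-\epsilon|T| .$$

Comparison with the empty set gives $|T|\le D/\epsilon$. For any set $I$ of users outside $A(T)$, comparison with $T\cup\bigcup_{i\in I}\Gamma_i$ gives

$$\sum_{i\in I}\tau_i\le\epsilon\,\Big|\bigcup_{i\in I}\Gamma_i\setminus T\Big| .$$

By the fractional Hall theorem, there are numbers $\alpha_{in}\ge0$, for $i\notin A(T)$ and $n\in\Gamma_i\setminus T$, with $\sum_i\alpha_{in}\le1$ and $\epsilon\sum_n\alpha_{in}=\tau_i$.

Independently for each RB $n\notin T$, draw user $i$ with probability $\alpha_{in}$ and set $\xi_n=\epsilon\hat v_i$. Set $\xi_n=0$ if no user is drawn. A user drawn by several RBs keeps one of them, so the drawn users are matched outside $T$.

Let $\bar c_i=1$ on $A(T)$. Elsewhere, let $\bar c_i$ be $\epsilon/\tau_i$ times the number of draws of $i$. The left side of (19) becomes

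$$\chi(z)=2\sum_{i\in A(T)}\langle z,v_i\rangle_++2\sum_{n\notin T}\langle z,\xi_n\rangle_+ ,$$

and $\mathbb E\chi(z)=\langle z,b\rangle+N(z)$. So (19) holds whenever the nonnegative variable

$$\Omega=\sup_{N(z)\le1}\big(\mathbb E\chi(z)-\chi(z)\big)$$

is at most one.

Let $Y=\sum_n\pm\xi_n$, with independent uniform signs. Symmetrization and the contraction principle for the $1$-Lipschitz map $s\mapsto s_+$ [23] give

$$\mathbb E\Omega\le4\,\mathbb E\sup_{N(z)\le1}\langle z,Y\rangle .$$

If $N(z)\le1$, then (23) and $\|z\|\le1$ imply

$$\langle z,Y\rangle=\sum_i\tau_i\langle z,\hat v_i\rangle\langle\hat v_i,Y\rangle\le\frac18+\sum_i\tau_i\Big(|\langle\hat v_i,Y\rangle|-\frac18\Big)_+ .$$

By (23), $\sum_n\mathbb E\langle\hat v_i,\xi_n\rangle^2\le\epsilon$. Take $\theta=1/(16\epsilon)$. Since $\cosh s\le1+s^2$ for $|s|\le1$, we have $\mathbb E\,e^{\pm\theta\langle\hat v_i,Y\rangle}\le e^{\theta^2\epsilon}$. Therefore

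$$\mathbb E\Big(|\langle\hat v_i,Y\rangle|-\frac18\Big)_+\le\frac2\theta e^{\theta^2\epsilon-\theta/8}=\frac{16\epsilon}{D}.$$

It follows that $\mathbb E\Omega\le\frac12+64\epsilon<0.9$. By Markov's inequality, (19) holds with probability at least $0.1$. This completes the proof. ∎
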